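# Amortized Log-Concave Sampling and a Per-Sample Query Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Interacting-particle samplers, adaptive MCMC and learned transport maps share information across the samples they produce, in the hope that the cost of ill-conditioning is paid only once. For Gaussian targets, which underlie the known $\sqrt\kappa$ lower bounds in the condition number $\kappa$, this hope is justified. We prove that it fails for general smooth strongly log-concave targets. Any algorithm that returns $M$ approximately independent samples in dimension $d$ needs

$$\Omega\!\left(M\cdot\max\Big\{1,\ \frac{\sqrt{\min(\kappa,d)}}{\log^5(Md)}\Big\}\right)$$

queries, for every $M\le\exp(cd^{1/10})$. The bound holds at constant accuracy, with a known mode and unlimited computation, even if each query returns derivatives of all orders. In particular, on a worst-case target, a particle system run for far fewer than $\sqrt{\min(\kappa,d)}/\log^5(Md)$ iterations either misses the typical set or collapses into few clusters. The proof builds the potential from multiscale Gaussian fields and charges each query for the distance over which it extends the algorithm's knowledge.

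## 1 Introduction

Many current sampling algorithms are designed to return a large set of samples. Stein variational gradient descent (SVGD) [Liu and Wang, 2016], its Newton variant [Detommaso et al., 2018] and ensemble Langevin methods [Garbuno-Inigo et al., 2020] update each particle using information from all the others. Adaptive MCMC learns a preconditioner or a transport map from its own history [Haario et al., 2001, Parno and Marzouk, 2018]. Neural samplers train a generator and then draw from it repeatedly [Noé et al., 2019]. In each case, work done for one sample is meant to make the next one cheaper.

Hird et al. [2026] recently formalized this aim as the total cost of producing many approximately independent samples. They showed that learning a linear preconditioner lowers this cost when a good one exists. Some targets have no good linear preconditioner [Hird and Livingstone, 2025], but that does not rule out nonlinear or interacting schemes.

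The known lower bounds do not rule them out either. One sample requires $\Omega(\min(\sqrt\kappa,d))$ gradient queries [Chewi et al., 2023]. However, the hard instances are Gaussian, so $d$ queries reveal the target and all further samples are free. To our knowledge, it has remained open whether a sufficiently elaborate method can remove the polynomial dependence on $\kappa$ from the *cost per sample*.

**Our contributions.** We show that no method can.

- *i)* We prove that $M$ samples require $\tilde\Omega(M\sqrt{\min(\kappa,d)})$ queries (Theorem 7). For $\kappa\le d$, this multiplies the single-sample $\sqrt\kappa$ bound by $M$, up to logarithms. It covers total variation, Wasserstein and Kullback–Leibler (KL) guarantees, and oracles of every order.
- *ii)* We derive this from a statement that makes no reference to independence. With $Q$ queries, an algorithm can place only $\tilde O(Q/\sqrt{\min(\kappa,d)})$ well-separated points in a set carrying almost all of the target's mass (Theorem 6).
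- *iii)* We deduce that learning a generator that needs no further queries takes $\exp(\Omega(d^{1/10}))$ queries, already for $\kappa=4$ (Corollary 8).

Section H of the Supplementary Material (SM) compares these results with earlier work and identifies the techniques we borrow.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm or the size of a set, $\|\cdot\|$ for the operator norm, and $\gamma=\mathcal N(0,I_d)$. For a vector $h$ and an index set $U$, the vector $h1_U$ keeps the entries in $U$ and sets the others to zero. The distance to the empty set is $+\infty$. The letters $c,C$ denote positive absolute constants that may change between occurrences, while subscripted constants are fixed. All proofs are in the SM.

### 2.1 Log-concave sampling with a local oracle

Let $\mathcal V(\kappa,d)$ be the class of $V\in C^\infty(\mathbb R^d)$ with

$$\nabla V(0)=0,\qquad \tfrac12 I\preceq\nabla^2V\preceq\tfrac\kappa2 I .$$

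The target is $\pi_V\propto e^{-V}$. The factor $1/2$ only fixes the unit of length. Placing the mode at the origin removes the cost of optimization from the problem.

A *query* at $x$ returns $V(x)$ and all derivatives of $V$ at $x$. A lower bound for this oracle also holds for value, gradient and Hessian oracles.

### 2.2 Particle-based and adaptive samplers

An *algorithm* makes $Q\ge1$ queries and returns points $X_1,\dots,X_M\in\mathbb R^d$. Each query and each output is a measurable function of a random seed and the earlier answers. Memory and computation are unrestricted. We regard these functions as defined on all answer sequences.

A system of $M$ particles that queries each particle once in each of $T$ iterations is an algorithm with $Q=MT$, whatever its interaction rule. An adaptive chain is also an algorithm, with its tuning queries included in $Q$.

### 2.3 Counting the samples in an output

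Accuracy of each marginal is too weak a requirement, since $M$ copies of one sample satisfy it. We instead count the outputs that can be matched with independent draws.

**Definition 1.** The *yield* of an algorithm on $V$ is

$$\sup\ \mathbb E\,\big|\{j:\ |X_j-Z_j|\le1\}\big|,$$

where the supremum is over couplings of $(X_1,\dots,X_M)$ with $(Z_1,\dots,Z_M)\sim\pi_V^{\otimes M}$.

**Proposition 1.** *Let $V\in\mathcal V(\kappa,d)$, and let $\mu$ be the joint law of the outputs. The yield is at least $M/2$ under any one of the conditions*

$$\mathrm{TV}(\mu,\pi_V^{\otimes M})\le\tfrac12,\qquad W_2(\mu,\pi_V^{\otimes M})\le\tfrac12\sqrt M,\qquad \mathrm{KL}(\mu\,\|\,\pi_V^{\otimes M})\le\tfrac{M}{16}. \tag{1}$$

The second condition is the approximate independence criterion of Hird et al. [2026] at accuracy $1/2$. The last two conditions allow a constant error per particle.

## 3 Multiscale Random Potentials

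We first explain what a hard instance has to achieve, and then construct one. Throughout,

$$\ell=\log(Md),\qquad n_*=\max\Big\{1,\ \frac{\sqrt{\min(\kappa,d)}}{\ell^5}\Big\}.$$

**Assumption 1.** *$\kappa\ge4$, $d\ge3$, and $d\ge C_0\ell^{10}$ for a sufficiently large absolute constant $C_0$.*

For large $d$, this allows every $M\le\exp(cd^{1/10})$. It also forces $d$ and $\ell$ to exceed any prescribed constant once $C_0$ is large, which we use without further comment.

### 3.1 A pitfall of existing hard instances

A quadratic potential is determined by its gradients at $d$ basis vectors. More generally, an instance that hides one global object becomes easy once that object is found. An amortized bound needs different hidden information at different typical points.

That alone is not enough. A sampler that has reached one typical point may travel to another while updating what it knows, and this can be much cheaper than starting again. The instance must make both starting again and travelling expensive.

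We use $n\asymp n_*$ random functions, all of which must be very negative at a typical point. The potential sees only a smoothed maximum of them, so a query exposes only the functions that are nearly tied for the maximum. Gaussian noise at many length scales breaks these ties whenever the sampler moves. Roughly, a step of length $r\sqrt d$ can keep track of only $1/r$ of the functions. Section 4 makes this precise.

### 3.2 A construction that avoids the pitfall

**Parameters.** Let $n$ be the largest power of two not exceeding $\max\{1,c_0\sqrt{\min(\kappa,d)}/\ell^5\}$. Set

$$p=\lceil30\ell\rceil,\quad H=C_1\ell^{3/2},\quad A=20nH,\quad \eta=\frac1{n\ell^{3/2}},\quad R=\frac{\sqrt d}8,\quad \mathcal R=\Big\{1,\frac12,\frac14,\dots,\frac1n\Big\}.$$

We choose $C_1$ large, then $c_0\le1$ small, and finally $C_0\ge c_0^{-2}$ large. Then

$$n\ge \tfrac{c_0}2n_*,\qquad n\ell^5\le c_0\sqrt d,\qquad n\ell^5\le c_0\sqrt\kappa\ \text{ if } n\ge2,\qquad |\mathcal R|\le2\ell,\qquad n|\mathcal R|\le e^\ell. \tag{2}$$

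Let $D=\{x:|x|\le3\sqrt d\}$.

**Localized features.** Fix a smooth function $\zeta\ge0$, supported in $[-1,1]$, with $\sum_{k\in\mathbb Z}\zeta(u-k)^2=1$ for all $u$. Define the finite index sets

$$\Omega_0=\{\pm1\}^d\times\{k\in\mathbb Z:|k|\le400d\},\qquad \Omega=\Omega_0^p.$$

For each scale $r\in\mathcal R$, put $b_r=rR/16$ and

$$\psi^r_{\sigma,k}(x)=2^{-d/2}\,\zeta\Big(\frac{\langle\sigma,x\rangle}{b_r}-k\Big),\qquad \Psi^r(x)=\psi^r(x)^{\otimes p}\in\mathbb R^\Omega .$$

The features that can be nonzero near a point $y$ are indexed by

$$S_r(y)=s_r(y)^p,\qquad s_r(y)=\big\{(\sigma,k)\in\Omega_0:\ |\langle\sigma,y\rangle/b_r-k|\le1\big\}.$$

For a set $Y$ of points, write $S_r(Y)=\bigcup_{y\in Y}S_r(y)$.

**Random fields.** Let $G_{i,r}$, for $i\le n$ and $r\in\mathcal R$, be independent standard Gaussian vectors in $\mathbb R^\Omega$. Let $\chi(x)=\chi_0(|x|/\sqrt d)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[1/2,2]$ and supported in $[1/3,3]$. Define

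$$F_{i,r}(x)=\langle G_{i,r},\Psi^r(x)\rangle,\qquad F_i(x)=\chi(x)\sum_{r\in\mathcal R}r^2F_{i,r}(x),\qquad F=(F_1,\dots,F_n).$$

With the weights $r^2$, every scale contributes the same order of curvature.

**A sparse smooth maximum.** Let $g$ be the convolution of $u\mapsto\max(u,0)/\eta$ with a smooth probability density supported in $[0,\eta/n]$. Then $g$ is smooth and convex, vanishes on $(-\infty,0]$, and satisfies

$$0\le g'\le1/\eta,\qquad g(u)\ge u/\eta-1/n. \tag{3}$$

For $z\in\mathbb R^n$, let $\tau(z)$ be the unique solution of $\sum_ig(z_i-\tau)=1$. Set

$$w_i(z)=g(z_i-\tau(z)),\qquad m(z)=\tau(z)+\sum_i\int_0^{z_i-\tau(z)}g(u)\,du .$$

The function $m$ is within $2\eta$ of $\max_iz_i$, and it ignores the coordinates below $\tau(z)$ (Lemma 10).

**The potential.** Define

$$V(x)=\tfrac12|x|^2+A\,m(F(x)), \tag{4}$$

and the set

$$\Gamma=\Big\{x:\ 0.8\sqrt d\le|x|\le1.2\sqrt d,\ \ F_i(x)\le-H/2\text{ for at least }n/2\text{ indices }i\Big\}.$$

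**Theorem 2.** *Under Assumption 1, there is an event $\mathcal G$ of probability at least $1/2$ on which the following hold.*

*(a) $V\in\mathcal V(\kappa,d)$.*

*(b) If $Z_1,\dots,Z_M$ are independent draws from $\pi_V$, then with probability at least $1-e^{-\ell}$ their pairwise distances exceed $\sqrt d$, and $\Gamma$ contains the closed ball of radius $\sqrt n$ around each of them.*

## 4 Non-Asymptotic Lower-Bound Analysis

Let $\mathrm{Sep}$ be the largest number of outputs that lie in $\Gamma$ and have pairwise distances greater than $\sqrt d/2$. By Theorem 2, a large yield forces $\mathrm{Sep}$ to be large. This section bounds $\mathrm{Sep}$ in terms of $Q$.

### 4.1 Basic setup and extra notation

In Theorems 3–5 we fix a deterministic algorithm with $N:=Q+M\le e^\ell$ and run it on the random potential (4). Its queries are $x_1,\dots,x_Q$, and its outputs are $x_{Q+1},\dots,x_N$.

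Call index $i$ *active* at $x$ if $F_i(x)\ge\tau(F(x))$. Define

$$Y_{i,t}=\{x_u:\ u<t,\ u\le Q,\ i\text{ is active at }x_u\},\qquad \rho_{i,t}=\min\Big\{1,\ \frac{\operatorname{dist}(x_t,Y_{i,t})}R\Big\}.$$

Thus $\rho_{i,t}$ measures how far $x_t$ is from the places where $F_i$ has been exposed. The *progress* of the algorithm is

$$\Lambda=\sum_{t\le Q:\ \chi(x_t)=1}\ \ \sum_{i\text{ active at }x_t}\rho_{i,t}. \tag{5}$$

We show that each separated output in $\Gamma$ requires progress $n/2$, while each query supplies only constant progress on average.

### 4.2 Bounds on the progress an output requires

An algorithm learns something about $F_i$ even when $i$ is inactive, namely that $F_i$ lies below a threshold. The next theorem shows that this information does not help it find unusually low values.

**Theorem 3.** *Under Assumption 1, there is an event $\mathcal E$ of probability at least $1-2e^{-\ell}$ on which*

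$$|F_{i,r}(x_t)|\le B:=1+4\sqrt\ell$$

*for all $i\le n$, $r\in\mathcal R$ and $t\le N$ such that $x_t\in D$ and $\rho_{i,t}\ge r$.*

From now on, $\mathcal E$ denotes the event constructed in the proof of this theorem.

**Theorem 4.** *Under Assumption 1, $\Lambda\ge\frac n2\,\mathrm{Sep}$ on $\mathcal E$.*

### 4.3 Bounds on the progress a query makes

The weights $w_i$ sum to one, so few active indices can have large weight. An active index with small weight must lie in a narrow window at the threshold. This is unlikely when $F_i$ contains noise that has not been exposed nearby.

**Theorem 5.** *Under Assumption 1, $\mathbb E[\Lambda1_{\mathcal E}]\le CQ$.*

**The overall bounds.** Theorems 2–5 combine to give our main results. These hold for randomized algorithms and every $Q\ge1$.

**Theorem 6 (Separated particles).** *Under Assumption 1, draw $(V,\Gamma)$ as in Section 3.2, conditionally on $\mathcal G$. Then $V\in\mathcal V(\kappa,d)$ and $\pi_V(\Gamma)\ge1-1/(Md)$, and every algorithm with $Q$ queries and $M$ outputs satisfies*

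$$\mathbb E\,\mathrm{Sep}\le CQ/n_* .$$

**Theorem 7 (Cost per sample).** *Under Assumption 1, for every algorithm with $Q$ queries and $M$ outputs there is a $V\in\mathcal V(\kappa,d)$ on which its yield is at most $CQ/n_*$. In particular, if the outputs satisfy one of the conditions (1) for every $V\in\mathcal V(\kappa,d)$, then*

$$Q\ \ge\ c\,M\max\Big\{1,\ \frac{\sqrt{\min(\kappa,d)}}{\log^5(Md)}\Big\}.$$

**Corollary 8 (Learned generators).** *Let $d$ be sufficiently large. Suppose that a procedure makes $Q\ge1$ queries and returns a probability measure $q$ with $\mathbb E\,\mathrm{TV}(q,\pi_V)\le1/2$ for every $V\in\mathcal V(4,d)$. Then $Q\ge\exp(cd^{1/10})$.*

**Remark 1.** We note four points about these bounds.

- *i)* For $M$ particles and $T$ iterations, Theorem 6 gives $\mathbb E\,\mathrm{Sep}/M\le CT/n_*$. The particles in $\Gamma$ are covered by $\mathrm{Sep}$ balls of radius $\sqrt d/2$, whereas $M$ independent draws would need $M$ such balls. So when $T\ll n_*$, the particles that reach $\Gamma$ form far fewer than $M$ clusters. Adding particles affects this threshold only through $\log M$.
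- *ii)* If $M$ is polynomial in $d$ and $\kappa\le d$, the cost per sample is $\Omega(\sqrt\kappa/\log^5d)$. For Gaussian targets it is at most $d/M$.
- *iii)* The proof of Theorem 7 allows the matching radius $1$ in Definition 1 to be replaced by $\sqrt n$.
- *iv)* The exponent $1/2$ of $\kappa$ is the one in the warm-start upper bound $\tilde O(\sqrt\kappa\,d^{1/4})$ of Chen et al. [2026]. We do not prove an upper bound that matches Theorem 7 jointly in $\kappa$ and $d$.

## 5 Conclusion

We have shown that the polynomial cost of ill-conditioning in log-concave sampling cannot be amortized away. For $\kappa\le d$, every sample costs $\tilde\Omega(\sqrt\kappa)$ queries in the worst case, regardless of interaction, adaptation or higher derivatives. Guarantees that do better must therefore use more structure than smoothness and strong convexity.

Several questions remain. For $\kappa>d$ our bound stops growing at $\sqrt d$ per sample, while the single-sample gradient bound continues up to $d$. We have not optimized the logarithmic factor or the exponent $1/10$. Finally, our potentials have exponentially many coefficients, and it would be interesting to obtain a computational analogue for potentials with short descriptions.

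## References

- S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
- F. Chen, S. Chewi, J. Lu and M. S. Zhang (2026). Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan (2023). Query lower bounds for log-concave sampling. *FOCS*. arXiv:2304.02599.
- M. Datar, N. Immorlica, P. Indyk and V. Mirrokni (2004). Locality-sensitive hashing scheme based on $p$-stable distributions. *SoCG*.
- G. Detommaso, T. Cui, Y. Marzouk, A. Spantini and R. Scheichl (2018). A Stein variational Newton method. *NeurIPS*.
- E. Dogariu (2026). Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849.
- A. Garbuno-Inigo, N. Nüsken and S. Reich (2020). Affine invariant interacting Langevin dynamics for Bayesian inference. *SIAM J. Appl. Dyn. Syst.*
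- C. Guzmán and A. Nemirovski (2015). On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*.
- H. Haario, E. Saksman and J. Tamminen (2001). An adaptive Metropolis algorithm. *Bernoulli*.
- M. Hird and S. Livingstone (2025). Quantifying the effectiveness of linear preconditioning in Markov chain Monte Carlo. *JMLR*.
- M. Hird, F. Maire and J. Negrea (2026). A non-asymptotic analysis for learning and applying a preconditioner in MCMC. arXiv:2602.10714.
- M. Imase and B. Waxman (1991). Dynamic Steiner tree problem. *SIAM J. Discrete Math.*
- Q. Liu and D. Wang (2016). Stein variational gradient descent: a general purpose Bayesian inference algorithm. *NIPS*.
- A. Nemirovski and D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- F. Noé, S. Olsson, J. Köhler and H. Wu (2019). Boltzmann generators: sampling equilibrium states of many-body systems with deep learning. *Science*.
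- OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math.
- F. Otto and C. Villani (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*
- M. Parno and Y. Marzouk (2018). Transport map accelerated Markov chain Monte Carlo. *SIAM/ASA J. Uncertain. Quantif.*
- A. Rahimi and B. Recht (2007). Random features for large-scale kernel machines. *NIPS*.
- H. Zhou and T. Suzuki (2026a). On complexity of Gaussian sampling. arXiv:2610.20492.
- H. Zhou and T. Suzuki (2026b). Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.

---

# Supplementary Material

## A Auxiliary Lemmas

The constants $C$ in this section do not depend on $C_1$, $c_0$ or $C_0$.

**Lemma 9 (Features).** *Fix $r\in\mathcal R$ and let $a_r=p/b_r=128p/(r\sqrt d)$.*

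*(a) $\Psi^r(x)$ has nonnegative entries, and $|\Psi^r(x)|\le1$ with equality on $D$. Moreover, $\|\nabla^j\Psi^r(x)\|\le Ca_r^j$ for $j=1,2,3$.*

*(b) If $\omega\notin S_r(y)$, then $\Psi^r_\omega$ vanishes near $y$. Hence the answer to a query at $y$ depends on $G_{i,r}$ only through its entries in $S_r(y)$.*

*(c) If $|x-y|\ge rR/4$, then $|\Psi^r(x)1_{S_r(y)}|^2\le e^{-6\ell}$.*

*(d) As $y$ ranges over $\mathbb R^d$, the set $S_r(y)$ takes at most $e^{Cd^2}$ values.*

**Proof.** (a) For $x\in D$ we have $|\langle\sigma,x\rangle|/b_r\le384n\sqrt d\le384d$. So $\Omega_0$ includes every $k$ that contributes, and $|\psi^r(x)|=1$. Elsewhere $|\psi^r(x)|\le1$.

At most two values of $k$ contribute for each $\sigma$. Thus, for unit vectors $v_1,\dots,v_j$ and uniform $\sigma$,

$$|\nabla^j\psi^r(x)[v_1,\dots,v_j]|^2\le Cb_r^{-2j}\,\mathbb E_\sigma\prod_{l\le j}\langle\sigma,v_l\rangle^2\le Cb_r^{-2j},$$

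by the Hölder and Khintchine inequalities. The $j$th derivative of the tensor power is a sum of $p^j$ tensors, each of norm at most $Cb_r^{-j}$.

(b) Some factor of $\Psi^r_\omega$ evaluates $\zeta$ at a point strictly outside $[-1,1]$, and this remains true near $y$.

(c) We have $\mathbb E_\sigma\langle\sigma,x-y\rangle^4\le3|x-y|^4$. By the Paley–Zygmund inequality, a fraction at least $3/16$ of the sign vectors satisfy

$$|\langle\sigma,x-y\rangle|\ge|x-y|/2\ge2b_r.$$

For these $\sigma$, the condition $(\sigma,k)\in s_r(y)$ implies $\psi^r_{\sigma,k}(x)=0$. Hence $|\psi^r(x)1_{s_r(y)}|^2\le13/16$. Taking the tensor power gives the bound $(13/16)^p\le e^{-6\ell}$.

(d) The set $s_r(y)$ is determined by the signs, in $\{-,0,+\}$, of the $K=2^d(800d+3)$ affine functions $\langle\sigma,y\rangle-kb_r$ with $|k|\le400d+1$. An arrangement of $K$ hyperplanes in $\mathbb R^d$ has at most $\sum_{j\le d}2^j\binom Kj\le(2K+1)^d$ faces. ∎

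For $n\ge2$, define $\tau^{-i}$ and $m^{-i}$ like $\tau$ and $m$, with the same $g$ but with coordinate $i$ omitted. Let $V^{-i}$ be the potential (4) with $m^{-i}$ in place of $m$. It does not depend on any of the vectors $G_{i,r}$, $r\in\mathcal R$.

**Lemma 10 (Smooth maximum).** *The functions $\tau$, $w$ and $m$ are well defined and smooth.*

*(a) $\nabla m=w$ is a probability vector, $0\preceq\nabla^2m\preceq\eta^{-1}I$, and $\max_iz_i-2\eta\le m(z)\le\max_iz_i$. If $n=1$, then $\nabla^2m=0$ and the only index is always active.*

*(b) Let $n\ge2$. Then $z_i<\tau$ if and only if $z_i<\tau^{-i}$, and in that case $m=m^{-i}$ near $z$. In particular, $V=V^{-i}$ near every point at which $i$ is inactive.*

*(c) Let $n\ge2$ and $r\in\mathcal R$. If $z_i\ge\tau$ and $w_i<r/2$, then $\tau^{-i}\le z_i\le\tau^{-i}+4\eta r$.*

**Proof.** By convexity, $g'(u)\ge g(u)/u>0$ whenever $g(u)>0$. So $\tau\mapsto\sum_ig(z_i-\tau)$ decreases from $\infty$ to $0$, with negative derivative wherever it is positive. This gives existence and uniqueness of $\tau(z)$, and smoothness follows from the implicit function theorem. From (3) and the same convexity bound,

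$$z_i-\tau\le\eta(w_i+1/n)\le2\eta,\qquad \alpha_i:=g'(z_i-\tau)\ge\frac{w_i}{2\eta}. \tag{6}$$

(a) The expression defining $m$ has zero partial derivative in $\tau$, so $\nabla m=w$. Differentiating again gives

$$\nabla^2m=\operatorname{diag}(\alpha)-\frac{\alpha\alpha^\top}{\sum_i\alpha_i}.$$

This matrix lies between $0$ and $\operatorname{diag}(\alpha)\preceq\eta^{-1}I$, and it vanishes for $n=1$.

By (6), $m\ge\tau\ge\max_iz_i-2\eta$. Since $\int_0^ug\le ug(u)$, we also have $m\le\langle w,z\rangle\le\max_iz_i$. An index of positive weight is active, which covers the case $n=1$.

(b) If $z_i<\tau$, then $\tau$ also solves the equation without coordinate $i$. If $z_i<\tau^{-i}$, then $\tau^{-i}$ also solves the full equation. In either case $\tau=\tau^{-i}$ and $m=m^{-i}$. The strict inequality persists near $z$.

(c) Adding a nonnegative term to the equation cannot lower its solution, so $\tau\ge\tau^{-i}$. Convexity and (6) give

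$$1=\sum_{j\ne i}g(z_j-\tau^{-i})\ge(1-w_i)+(\tau-\tau^{-i})\frac{1-w_i}{2\eta}.$$

Since $w_i<r/2\le1/2$, it follows that $\tau-\tau^{-i}\le4\eta w_i\le2\eta r$. Also $z_i-\tau\le\eta(r/2+1/n)\le2\eta r$. ∎

**Lemma 11 (Derivatives).** *With probability at least $1-e^{-\ell}$, for all $x\in\mathbb R^d$ and all $u\in\mathbb R^n$ with $|u|\le1$,*

$$\|\nabla F(x)\|\le L_1:=C\ell^{3/2},\qquad \Big\|\sum_iu_i\nabla^2F_i(x)\Big\|\le L_2:=\frac{C\ell^{7/2}}{\sqrt d}.$$

**Proof.** Since $\|\nabla^j\chi\|\le Cd^{-j/2}\le Ca_r^j$, Lemma 9(a) gives $\|\nabla^j(\chi\Psi^r)\|\le Ca_r^j$ for $j\le3$. Fix $r$ and $j\in\{1,2\}$. Consider the centered Gaussian process

$$(x,u,v)\mapsto\sum_iu_i\big\langle G_{i,r},\nabla^j(\chi\Psi^r)(x)[v,\dots,v]\big\rangle$$

on $D\times\mathbb S^{n-1}\times\mathbb S^{d-1}$. Its standard deviation is at most $Ca_r^j$, and its canonical distance is at most

$$Ca_r^j\big(a_r|x-x'|+|u-u'|+|v-v'|\big).$$

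As $n\le d$ and $a_r\sqrt d\ge1$, its covering number at radius $\varepsilon Ca_r^j$ is at most $(Ca_r\sqrt d/\varepsilon)^{3d}$ for $0<\varepsilon\le1$. Here $\log(a_r\sqrt d)\le\log(128pn)\le C\ell$.

Dudley's entropy bound and Gaussian concentration of suprema [Boucheron et al., 2013] now show that the supremum is at most $Ca_r^j\sqrt{d\ell}$ with probability at least $1-e^{-3\ell}$. Take a union bound over $(r,j)$ and sum with weights $r^2$. This gives

$$\sum_rr^2\,\frac{Cp\sqrt\ell}{r}\le C\ell^{3/2}\quad(j=1),\qquad \sum_rr^2\,\frac{Cp^2\sqrt\ell}{r^2\sqrt d}\le\frac{C\ell^{7/2}}{\sqrt d}\quad(j=2).$$

Outside $D$, the function $F$ vanishes. ∎

We now fix $C_1\ge1$ so that $H\ge3\max(L_1,B)$.

**Lemma 12 (Distant points).** *Call a triple $(r,x,Y)$ distant if $x\in D$, $|Y|\le e^\ell$ and $\operatorname{dist}(x,Y)\ge rR/4$. Every distant triple satisfies*

$$|\Psi^r(x)1_{S_r(Y)}|\le\varepsilon:=e^{-5\ell/2}.$$

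*Moreover, there is an event $\mathcal E_0$ of probability at least $1-e^{-\ell}$ on which, for all $i$ and all distant triples,*

$$|\langle G_{i,r},\Psi^r(x)1_{S_r(Y)}\rangle|\le1 .$$

**Proof.** The first claim follows by summing Lemma 9(c) over $Y$.

For the second, fix $(i,r)$ and write $G=G_{i,r}$. By Markov's inequality, $|G|\le e^{2\ell}|\Omega|^{1/2}$ except with probability $e^{-4\ell}$. Put

$$\delta=\min\{\varepsilon,\ (2e^{2\ell}|\Omega|^{1/2})^{-1}\}.$$

We have $\log|\Omega|\le C\ell d$. So by Lemma 9(a), there is a net of at most $e^{C\ell d^2}$ points such that each $x\in D$ has a net point $x'$ with $|\Psi^r(x)-\Psi^r(x')|\le\delta$.

By Lemma 9(d), there are at most $\exp(Cd^2e^\ell)$ sets $U=S_r(Y)$ with $|Y|\le e^\ell$. Since $d\le e^\ell$, there are at most $\exp(Ce^{3\ell})$ pairs $(x',U)$. For each pair with $|\Psi^r(x')1_U|\le2\varepsilon$,

$$\mathbb P\big(|\langle G,\Psi^r(x')1_U\rangle|>\tfrac12\big)\le2\exp(-e^{5\ell}/32).$$

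Let $\mathcal E_0$ be the event that none of these exceptions occurs for any $(i,r)$. Its complement has probability at most

$$e^\ell\big(e^{-4\ell}+2\exp(Ce^{3\ell}-e^{5\ell}/32)\big)\le e^{-\ell}.$$

For a distant triple, the net point $x'$ of $x$ satisfies $|\Psi^r(x')1_{S_r(Y)}|\le2\varepsilon$. On $\mathcal E_0$, the inner product at $x$ is therefore at most $\frac12+\delta|G|\le1$ in absolute value. ∎

## B Proof of Proposition 1

Under the first condition, a maximal coupling makes the two $M$-tuples equal with probability at least $1/2$.

Under the second, an optimal coupling satisfies

$$\mathbb E|\{j:|X_j-Z_j|>1\}|\le\sum_j\mathbb E|X_j-Z_j|^2\le M/4.$$

The third condition implies the second. Indeed, $\pi_V^{\otimes M}$ is $\frac12$-strongly log-concave, and an $\alpha$-strongly log-concave measure satisfies Talagrand's inequality $W_2^2\le(2/\alpha)\mathrm{KL}$ [Otto and Villani, 2000]. ∎

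## C Proof of Theorem 2

Let $\Sigma=\{x:0.9\sqrt d\le|x|\le1.1\sqrt d\}$. Standard Gaussian and chi-squared tail bounds give

$$\gamma(\Sigma^c)\le2e^{-d/250},\qquad \gamma^{\otimes2}\big(|x-y|\le\sqrt d\big)\le e^{-d/16}. \tag{7}$$

**Step 1: the region where all fields are low is not too small.** Define

$$\Sigma_1=\{x\in\Sigma:\ -5H\le F_i(x)\le-2H\text{ for all }i\}.$$

For fixed $x\in\Sigma$, the values $F_i(x)$ are independent $\mathcal N(0,v)$ variables, where $v=\sum_rr^4\in[1,16/15]$. Set

$$\Theta=\int_{\Sigma_1}\exp\Big(-3H\sum_iF_i(x)-\tfrac92nH^2v\Big)\,\gamma(dx).$$

The exponential factor has mean one, and tilting by it shifts the mean of each $F_i(x)$ to $-3Hv\in[-3.2H,-3H]$. Therefore

$$\mathbb E\Theta\ge1-2e^{-d/250}-2ne^{-H^2/3}\ge1-e^{-\ell}.$$

For $x,y\in\Sigma$, let $k(x,y)=\sum_rr^4\langle\Psi^r(x),\Psi^r(y)\rangle$ be the covariance of $F_i$. It is always at most $v$. By Lemma 9(b,c), it is at most $2e^{-3\ell}$ when $|x-y|>\sqrt d$. Enlarging $\Sigma_1$ to $\Sigma$ and using (7),

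$$\mathbb E\Theta^2\le\iint_{\Sigma^2}e^{9nH^2k(x,y)}\,\gamma(dx)\gamma(dy)\le\exp(18nH^2e^{-3\ell})+\exp(10nH^2-d/16).$$

By (2), $nH^2\le C_1^2\sqrt d$, so the right side is at most $1+e^{-\ell}$. Thus $\operatorname{Var}\Theta\le3e^{-\ell}$, and Chebyshev's inequality gives $\mathbb P(\Theta<1/2)\le Ce^{-\ell}$.

Let $\mathcal G$ be the intersection of $\{\Theta\ge1/2\}$ with the event of Lemma 11. Then $\mathbb P(\mathcal G)\ge1/2$. The integrand of $\Theta$ is at most $e^{15nH^2}$ on $\Sigma_1$, so on $\mathcal G$,

$$\gamma(\Sigma_1)\ge\tfrac12e^{-15nH^2}. \tag{8}$$

The remaining steps take place on $\mathcal G$.

**Step 2: convexity and smoothness.** Writing $\nabla F$ for the $n\times d$ Jacobian,

$$\nabla^2V=I+A\,\nabla F^\top\,\nabla^2m\,\nabla F+A\sum_iw_i\nabla^2F_i .$$

Since $|w|\le1$, the last term has norm at most

$$AL_2\le CC_1n\ell^5/\sqrt d\le CC_1c_0\le10^{-4}$$

for small $c_0$. The middle term is positive semidefinite and vanishes if $n=1$. If $n\ge2$, its norm is at most

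$$AL_1^2/\eta\le CC_1n^2\ell^6\le CC_1c_0^2\kappa\le\kappa/8.$$

As $\kappa\ge4$, we obtain $\frac12I\preceq\nabla^2V\preceq\frac\kappa2I$. Since $F=0$ near the origin, $\nabla V(0)=0$. This proves (a).

**Step 3: typical points.** The function $F$ vanishes near $0$ and outside $D$, so Taylor's formula gives $|F_i|\le\frac92L_2d$ everywhere. By Lemma 10(a), $m$ is $1$-Lipschitz in the maximum norm. Hence $A\,m(F)$ oscillates by at most $9AL_2d\le d/1000$, and $d\pi_V/d\gamma\le e^{d/1000}$. By (7),

$$\pi_V(\Sigma^c)\le2e^{-3d/1000},\qquad \pi_V^{\otimes2}\big(|x-y|\le\sqrt d\big)\le e^{-d/20}.$$

On $\Sigma_1$ we have $m(F)\le-2H$. Wherever $\max_iF_i>-H$ we have $m(F)\ge-H-2\eta$. Using (8),

$$\pi_V\big(\max_iF_i>-H\big)\le\frac{e^{A(H+2\eta)}}{\frac12e^{-15nH^2}e^{2AH}}=2e^{-5nH^2+40C_1}\le e^{-3\ell}.$$

Take a union bound over the $M\le e^\ell$ draws and their pairs. With probability at least $1-e^{-\ell}$, the draws are more than $\sqrt d$ apart, lie in $\Sigma$, and satisfy $\max_iF_i(Z_j)\le-H$.

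Finally, suppose $|x-Z_j|\le\sqrt n$. Since $\sqrt n\le0.1\sqrt d$, the point $x$ meets the norm constraint in $\Gamma$. Also $|F(x)-F(Z_j)|^2\le L_1^2n$. Hence at most $4L_1^2n/H^2<n/2$ coordinates change by more than $H/2$, and $x\in\Gamma$. This proves (b). ∎

## D Proof of Theorem 3

We compare the true run with auxiliary runs in which $F_i$ is withheld inside one ball.

**The auxiliary runs.** Fix $i\le n$, $r\in\mathcal R$ and $s\le N$. Run the algorithm with the following answers, and call its points $\tilde x_1,\dots,\tilde x_N$. A query time $u\le Q$ is *ordinary* if $u<s$ or $|\tilde x_u-\tilde x_s|\ge rR/2$. At ordinary times, answer according to $V$. At the other times, answer according to $V^{-i}$, or according to $|x|^2/2$ if $n=1$.

For $t\le N$, let $U_t$ be the union of the sets $S_r(\tilde x_u)$ over ordinary times $u<t$. Condition on all the Gaussian vectors except $G=G_{i,r}$, and fix $U\subset\Omega$.

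Suppose that two values of $G$ agree on $U$ and that the first gives $U_t=U$. By Lemma 9(b) and induction on time, both give the same points $\tilde x_1,\dots,\tilde x_t$. So the event $\{U_t=U\}$, and the value of $\tilde x_t$ on it, are determined by $G1_U$.

Since $G1_{U^c}$ is independent of $G1_U$, the variable $\langle G,\Psi^r(\tilde x_t)1_{U^c}\rangle$ is conditionally a centered Gaussian of variance at most one. Summing over $U$, we find that

$$|\langle G_{i,r},\Psi^r(\tilde x_t)1_{U_t^c}\rangle|\le4\sqrt\ell \tag{9}$$

except with probability $2e^{-8\ell}$.

There are at most $e^{3\ell}$ tuples $(i,r,s,t)$. Let $\mathcal E$ be the intersection of $\mathcal E_0$ with the event that (9) holds for all of them. Then $\mathbb P(\mathcal E)\ge1-2e^{-\ell}$.

**Comparison with the true run.** On $\mathcal E$, suppose that $x_t\in D$ and $\rho_{i,t}\ge r$. Let $s\le t$ be the first time with $|x_s-x_t|<rR/4$, and consider the auxiliary run for $(i,r,s)$.

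We claim that $\tilde x_u=x_u$ for all $u\le t$. Suppose that the runs agree up to a query time $u<t$. If $u$ is ordinary, the answers agree. Otherwise $|x_u-x_t|<3rR/4$. Since $\operatorname{dist}(x_t,Y_{i,t})\ge rR$, index $i$ is then inactive at $x_u$. This cannot happen for $n=1$, and for $n\ge2$ the answers agree by Lemma 10(b). The claim follows by induction.

Every ordinary query before time $t$ is at distance at least $rR/4$ from $x_t$. For $u<s$ this follows from the choice of $s$, and otherwise it follows from the triangle inequality. Lemma 12 therefore gives

$$|\langle G_{i,r},\Psi^r(x_t)1_{U_t}\rangle|\le1.$$

Adding (9) yields $|F_{i,r}(x_t)|\le B$. ∎

## E Proof of Theorem 4

Work on $\mathcal E$. Let $X=x_t$ be an output in $\Gamma$, and let $i$ satisfy $F_i(X)\le-H/2$. Let $\mathcal B$ be the closed ball of radius $2R=\sqrt d/4$ around $X$. Note that $\chi=1$ on $\mathcal B$.

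If $\rho_{i,t}=1$, then Theorem 3 gives

$$|F_i(X)|\le B\sum_rr^2\le\tfrac43B<H/2,$$

a contradiction. So there is a query time $t_0$ at which $i$ is active and $|x_{t_0}-X|<R$.

Define earlier times recursively. As long as $x_{t_k}\in\mathcal B$ and $\rho_{i,t_k}<1$, choose $t_{k+1}<t_k$ such that $i$ is active at $x_{t_{k+1}}$ and

$$|x_{t_{k+1}}-x_{t_k}|=R\rho_{i,t_k}.$$

The times decrease, so the recursion stops. Either it stops in $\mathcal B$ at a time with $\rho_{i,t_k}=1$, or the path leaves $\mathcal B$. In the second case its length exceeds $R$, and each of its steps starts in $\mathcal B$. In both cases,

$$\sum_{u\le Q:\ x_u\in\mathcal B,\ i\text{ active at }x_u}\rho_{i,u}\ \ge\ 1 .$$

There are at least $n/2$ such indices $i$, so the queries in $\mathcal B$ contribute at least $n/2$ to (5). Outputs more than $\sqrt d/2$ apart have disjoint balls, and their contributions add. ∎

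## F Proof of Theorem 5

Write $w_{i,t}=w_i(F(x_t))$. For $i\le n$, $r\in\mathcal R$ and $t\le Q$, define the event

$$\mathcal T_{i,r,t}=\mathcal E\cap\{\chi(x_t)=1,\ \ \rho_{i,t}\ge r,\ \ i\text{ is active at }x_t,\ \ w_{i,t}<r/2\}.$$

**Lemma 13.** $\mathbb P(\mathcal T_{i,r,t})\le8(2B+3)\,\eta/r$.

**Proof.** If $n=1$, then $w_{1,t}=1$ and the event is empty. Let $n\ge2$, and condition on all the Gaussian vectors except $G=G_{i,r}$. This fixes $V^{-i}$ and the function $\theta(x)=\tau^{-i}(F(x))$. By Lemma 10(b), index $i$ is active at $x$ exactly when $F_i(x)\ge\theta(x)$.

*Step 1: describing the past.* The *pattern* of the run is the pair

$$\big(\{u<t:\ i\text{ is active at }x_u\},\ \ S_r(Y_{i,t})\big).$$

It takes finitely many values. Fix a value $(P,U)$, and replay the algorithm as follows. At times in $P$, answer according to $V$ with $G$ replaced by $G1_U$. At the other times, answer according to $V^{-i}$. The resulting points $\hat x_1,\dots,\hat x_t$ depend only on $G1_U$.

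The true run has pattern $(P,U)$ if and only if both of the following hold:

- **(I)** $S_r(\{\hat x_u:u\in P\})=U$, and $F_i(\hat x_u)\ge\theta(\hat x_u)$ for all $u\in P$.
- **(II)** $F_i(\hat x_u)<\theta(\hat x_u)$ for all $u<t$ with $u\notin P$.

To see this, assume either side of the equivalence and suppose that the two runs agree up to the choice of query $u<t$. Their answers agree by Lemma 9(b) if $u\in P$, and by Lemma 10(b) if $u\notin P$. By induction, $x_u=\hat x_u$ for all $u\le t$, and the other side of the equivalence follows.

Condition (I) depends only on $G1_U$, because its first part ensures that its second part involves only entries in $U$.

*Step 2: one free Gaussian coordinate.* Condition on $G1_U$. The event $\mathcal T_{i,r,t}$ can occur with pattern $(P,U)$ only if (I) holds, $\chi(\hat x_t)=1$, and $\hat x_t$ is at distance at least $rR$ from $\{\hat x_u:u\in P\}$. Assume that these hold, and put

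$$h=\Psi^r(\hat x_t)1_{U^c},\qquad \xi=\langle G,h\rangle/|h| .$$

By Lemmas 9(a) and 12, $|h|^2\ge1-e^{-5\ell}$, so $|h|\ge1/2$.

Condition also on the component of $G1_{U^c}$ orthogonal to $h$. The only remaining randomness is $\xi\sim\mathcal N(0,1)$. For every $y$, the value $F_i(y)$ is an affine function of $\xi$ with slope

$$\chi(y)\,r^2\,\langle h,\Psi^r(y)\rangle/|h|\ \ge\ 0,$$

because all features are nonnegative. Hence (II) is equivalent to $\xi<\beta$ for some $\beta\in[-\infty,\infty]$. Writing $\varphi$ and $\Phi$ for the standard normal density and distribution function, the conditional probability of pattern $(P,U)$ is $\Phi(\beta)$.

*Step 3: anti-concentration.* At $y=\hat x_t$, the slope equals $r^2|h|\ge r^2/2$. On $\mathcal T_{i,r,t}$ with pattern $(P,U)$, Lemma 10(c) places $F_i(\hat x_t)$ in $[\theta(\hat x_t),\theta(\hat x_t)+4\eta r]$. So $\xi$ lies in a fixed interval $J$ of length at most $8\eta/r$.

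On the same event, Theorem 3 and Lemma 12 give $|\langle G,h\rangle|\le B+1$, and so $\xi\ge-2B-2$. The Mills ratio bound states that

$$\varphi(a)\le\big(1+\max(-a,0)\big)\Phi(a)\qquad\text{for all }a\in\mathbb R.$$

The conditional probability that $\mathcal T_{i,r,t}$ occurs with pattern $(P,U)$ is therefore at most

$$\int_{J\cap[-2B-2,\ \beta)}\varphi(a)\,da\ \le\ \frac{8\eta}r\,(2B+3)\,\Phi(\beta).$$

Remove the conditioning and sum over $(P,U)$. The probabilities of the patterns sum to one, which proves the lemma. ∎

**Proof of Theorem 5.** Fix $t\le Q$. On $\mathcal E\cap\{\chi(x_t)=1\}$, divide the active indices into three groups.

1. Indices with $\rho_{i,t}<1/n$ contribute at most $1$ to (5).
2. For each remaining index, let $r$ be the largest scale with $r\le\rho_{i,t}$, so that $\rho_{i,t}<2r$. If $w_{i,t}\ge r/2$, then $\rho_{i,t}\le4w_{i,t}$. Since the weights sum to one, these indices contribute at most $4$.
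3. For every other index, $\mathcal T_{i,r,t}$ occurs, and the contribution is at most $2r$.

By Lemma 13, the expected contribution of the third group is at most

$$\sum_{i\le n}\sum_{r\in\mathcal R}2r\cdot\frac{8(2B+3)\eta}{r}=16\,n\eta\,|\mathcal R|\,(2B+3)\le C .$$

The last step uses $n\eta=\ell^{-3/2}$, $|\mathcal R|\le2\ell$ and $B\le5\sqrt\ell$. Summing over $t\le Q$ proves the theorem. ∎

## G Proofs of Theorems 6 and 7 and Corollary 8

**Proof of Theorem 6.** The claims about $V$ and $\pi_V(\Gamma)$ follow from Theorem 2.

If $Q>nM$, then $\mathrm{Sep}\le M<Q/n$, and (2) gives the result. Otherwise $N\le2nM\le Md=e^\ell$. Fix the seed of the algorithm. By Theorems 3–5,

$$\mathbb E\,\mathrm{Sep}\le\frac2n\,\mathbb E[\Lambda1_{\mathcal E}]+M\,\mathbb P(\mathcal E^c)\le\frac{CQ}n+\frac2d\le\frac{CQ}{n_*},$$

where we used $Q\ge1$ and (2). Now average over the seed. Conditioning on $\mathcal G$ increases the expectation by a factor of at most two. ∎

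**Proof of Theorem 7.** By Theorem 6, some realization $(V,\Gamma)$ in $\mathcal G$ satisfies $\mathbb E\,\mathrm{Sep}\le CQ/n_*$, with the expectation over the seed alone. Take any coupling of the outputs with $(Z_1,\dots,Z_M)\sim\pi_V^{\otimes M}$.

On the event in Theorem 2(b), the outputs with $|X_j-Z_j|\le\sqrt n$ lie in $\Gamma$. Their pairwise distances exceed $\sqrt d-2\sqrt n>\sqrt d/2$, so there are at most $\mathrm{Sep}$ of them. Hence

$$\mathbb E\,\big|\{j:|X_j-Z_j|\le\sqrt n\}\big|\le\mathbb E\,\mathrm{Sep}+Me^{-\ell}\le CQ/n_* .$$

Since $n\ge1$, this bounds the yield. The second claim follows from Proposition 1. ∎

**Proof of Corollary 8.** Let $M=\lfloor d^{-1}\exp((d/C_0)^{1/10})\rfloor$. For large $d$, Assumption 1 holds with $\kappa=4$. After computing $q$, output $M$ independent draws from it, which requires no further queries.

Given $q$, couple each output maximally with a draw $Z_j\sim\pi_V$, independently over $j$. The tuple $(Z_j)_{j\le M}$ has law $\pi_V^{\otimes M}$ given $q$, and hence also unconditionally. The yield is therefore at least

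$$M\big(1-\mathbb E\,\mathrm{TV}(q,\pi_V)\big)\ge M/2$$

for every $V\in\mathcal V(4,d)$. Theorem 7 gives $Q\ge cM$, which is at least $\exp(cd^{1/10})$ for large $d$ after decreasing $c$. ∎

## H Comparison with Related Work

**Single-sample lower bounds.** The closest lower bound is that of Chewi et al. [2023], sharpened by Zhou and Suzuki [2026a]. Their high-dimensional instances are Gaussian, so they cannot force more than $d$ gradient queries, or more than one Hessian query, for any $M$. Theorem 7 grows linearly in $M$ up to logarithms and allows derivatives of all orders. For $M=1$ and a gradient oracle, their bounds are stronger than ours.

**Dependence on the dimension.** At constant condition number, OpenAI [2026] shows that $d^{o(1)}$ gradient queries suffice for one sample, and Zhou and Suzuki [2026b] prove a lower bound of $\exp(\Omega((\log d)^{1/3}))$. Dogariu [2026] shows that $\Omega(\log d)$ parallel rounds are necessary even with $\exp(d^{1-\delta})$ queries per round. These results concern the dimension dependence of one sample, and ours does not imply them.

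**Amortized upper bounds.** Hird et al. [2026] bound the total cost of specific preconditioned chains, and we adopt their Wasserstein criterion in (1). Hird and Livingstone [2025] study what linear preconditioning can and cannot do. Our bound places no restriction on the form of the algorithm.

**Techniques.** Several ingredients of the proof come from elsewhere.

- Hiding many functions behind a maximum goes back to Nemirovski and Yudin [1983]. Smoothing such a maximum while preserving locality is due to Guzmán and Nemirovski [2015].
- Zhou and Suzuki [2026b] also hide information in Gaussian random fields to prove a sampling lower bound.
- The features $\Psi^r$ are a smooth form of concatenated locality-sensitive hashing [Datar et al., 2004] and of random binning [Rahimi and Recht, 2007].
- For each index $i$, the sum in (5) is a truncated form of the cost of the greedy online Steiner tree [Imase and Waxman, 1991].

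To our knowledge, the new elements are the multiscale maximum (4) and the two estimates on the progress $\Lambda$. Together they show that carrying information from one sample to the next costs as much, up to logarithms, as exposing all $n$ fields again.
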